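# Branch-and-cut bounds for the floor layout problem: A separation between one and two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard big-M formulations of the floor layout problem give weak dual bounds in practice. We ask how much of this weakness can be removed by branching on arbitrary split disjunctions and adding cuts that are themselves justified by branch-and-cut. The answer depends on the dimension. Every one-dimensional instance with $N$ components, on a floor long enough to hold them, has a certificate of size $N^{O(\log^3 N)}$ whose bound is within a factor $O(\log N)$ of the optimum. For the two-dimensional unary formulation with $N$ unit squares, unit costs and $N$ large, every certificate of size at most $2^{N^{1/500}}$ misses the optimum by a factor of at least $N^{1/500}$. This holds even if all valid inequalities on at most $N^{1/500}$ components are supplied for free, including those of the combinatorial bounding scheme of Huchette, Dey and Vielma at that level.

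## 1. Introduction

A mixed-integer programming (MIP) solver justifies its dual bound with a collection of branchings, cuts and linear programs. When the bound stalls, the solver may have missed a short justification, or the formulation may not admit one. Only in the first case can better branching rules and cut separators help.

The floor layout problem (FLP) is a prominent case of stalling. Huchette, Dey and Vielma (2016a) proposed a combinatorial bound for it, assembled from the optimal costs of small subproblems. In their experiments it was usually better than the bound a solver reached in the same time, especially in two dimensions. They also showed that, in one dimension, valid inequalities with small disjoint supports cannot beat it. They used the one-dimensional problem (1D-FLP) as a simpler model of the difficulties of the FLP.

In this work we study what branch-and-cut can certify on their two formulations, and find that the two behave very differently. In one dimension, a certificate of quasi-polynomial size always comes within a factor $O(\log N)$ of the optimum (Theorem 3.1). In two dimensions, already for identical squares, a polynomial gap remains until the size reaches $2^{N^{\Omega(1)}}$ (Theorem 3.2). The second result places no restriction on the coefficients, density or rank of the cuts that are derived.

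Strong bounds for the 1D-FLP have been obtained from formulations with additional variables (Anjos et al. 2005; Amaral 2009). Logarithmic guarantees for linear arrangement come from spreading metrics (Even et al. 2000; Rao and Richa 2004). We use spreading inequalities too. Our contribution in one dimension is to derive them from the big-M formulation, without new variables.

Exponential lower bounds for cutting-plane proofs go back to Pudlák (1997) and were extended to split cuts by Dash (2010). Branching on general disjunctions has been studied by Beame et al. (2018), Dadush and Tiwari (2020), Fleming et al. (2021) and Dey et al. (2023). The closest work is that of Gläser and Pfetsch (2023), who obtain bounds of the form $2^{n^{\Omega(1)}}$ for pure integer encodings of the clique–coloring principle and of random formulas. We adapt their interpolation argument. The main new ingredient in two dimensions is a family of overlapping layouts that makes interpolation applicable to the unary formulation, and that is cheap enough to give a polynomial gap.

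## 2. Branch-and-cut certificates

Let $\zeta$ be the variable vector of a MIP and $z$ its integer part. Let $\mathcal P$ be a finite system of linear inequalities in $\zeta$. A *certificate* deriving an inequality $I$ from $\mathcal P$ has one of three forms.

- **LP step.** Every real solution of $\mathcal P$ satisfies $I$.
- **Branch.** For some integral $\pi,\pi_0$, it consists of certificates deriving $I$ from $\mathcal P\cup\{\pi^Tz\le\pi_0\}$ and from $\mathcal P\cup\{\pi^Tz\ge\pi_0+1\}$.
- **Cut.** For some inequality $I'$, it consists of a certificate deriving $I'$ from $\mathcal P$ and one deriving $I$ from $\mathcal P\cup\{I'\}$.

Its *size* is the total number of LP steps. It *proves the bound* $\Gamma$ if $I$ states that the objective is at least $\Gamma$.

A split cut has a certificate of size two. A branch-and-cut run with $s$ leaves and $s'$ split cuts therefore gives a certificate of size at most $s+2s'$. This covers Chvátal–Gomory, Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. The definition also allows a cut to be justified by an auxiliary branch-and-cut run, whose size is then counted.

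## 3. Floor layout problem

Write $[N]=\{1,\dots,N\}$. Component $i$ has center $(c^x_i,c^y_i)$ and half-widths $(\ell_i^x,\ell_i^y)$, and pairs have costs $p_{ij}\ge0$. On a square floor of side $L$, the unary formulation (Meller et al. 1999; Huchette et al. 2016b) is

$$
\begin{aligned}
\min\ &\textstyle\sum_{i<j}p_{ij}(d^x_{ij}+d^y_{ij})\\
\text{s.t. }\ &d^s_{ij}\ge \pm(c^s_i-c^s_j),\qquad \ell^s_i\le c^s_i\le L-\ell^s_i,\\
&4\ell^x_i\ell^y_i\ge\alpha_i,\qquad lb^s_i\le\ell^s_i\le ub^s_i,\\
&c^s_i+\ell^s_i\le c^s_j-\ell^s_j+L(1-z^s_{ij}),\\
&z^x_{ij}+z^x_{ji}+z^y_{ij}+z^y_{ji}=1,\qquad z^s_{ij}\in\{0,1\},
\end{aligned}\tag{1}
$$

for $s\in\{x,y\}$ and distinct $i,j\in[N]$. We identify $d_{ij}$ with $d_{ji}$. The *label* of a pair is the one of its four binary variables that equals 1.

### 3.1 One-dimensional floor layout problem

In one dimension the half-widths $\ell_i>0$ are data. The formulation of Love and Wong (1976) is

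$$
\begin{aligned}
\min\ &\textstyle\sum_{i<j}p_{ij}d_{ij}\\
\text{s.t. }\ &d_{ij}\ge\pm(c_i-c_j),\qquad 0\le c_i\le L,\\
&c_i+\ell_i\le c_j-\ell_j+L(1-z_{ij}),\\
&z_{ij}+z_{ji}=1,\qquad z_{ij}\in\{0,1\}.
\end{aligned}\tag{2}
$$

We assume $L\ge2\sum_i\ell_i$, so that the components fit side by side in any order. In both problems $\gamma^*$ denotes the optimal cost.

### 3.2 Combinatorial bounding scheme

An inequality has *support over* $C\subseteq[N]$ if all its variables are indexed by components or pairs in $C$. It is *valid* if every feasible solution satisfies it.

The level-$k$ combinatorial bound $\omega_k$ minimizes the objective over $d\ge0$, subject to one inequality for each $C$ with $|C|\le k$. That inequality says that the pairs in $C$ cost at least the optimum of the subproblem on $C$. It is valid and has support over $C$.

### 3.3 Main results

**Theorem 3.1.** *For every instance of the 1D-FLP with $N\ge2$ and $L\ge2\sum_i\ell_i$, there is a certificate of size $N^{O(\log^3N)}$ that proves the bound $\gamma^*/O(\log N)$ from the linear relaxation of (2). The implied constants are absolute.*

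The *unit instance* of the FLP has $lb^s_i=ub^s_i=1/2$, $\alpha_i=1$, $p_{ij}=1$ and $L\ge N$.

**Theorem 3.2.** *Let $\delta=1/500$ and let $N$ be sufficiently large. Let $\mathcal P$ be any finite set of valid linear inequalities for formulation (1) of the unit instance, each with support over at most $N^\delta$ components. If a certificate of size at most $2^{N^\delta}$ proves the bound $\Gamma$ from $\mathcal P$, then $\Gamma\le N^{-\delta}\gamma^*$.*

In particular, $\mathcal P$ may contain all the linear constraints of (1) and all the inequalities defining $\omega_k$ for $k\le N^\delta$.

## 4. Short certificates for the 1D-FLP

The main task is to find, by branching, a component near the middle of the ordering. Asking each component whether it is too early or too late would create exponentially many nodes. We use tests that have only one negative outcome instead.

First add the cuts $z_{ij}+z_{jk}+z_{ki}\le2$. Each needs one split, because the side $z_{ij}+z_{jk}+z_{ki}\ge3$ is infeasible. Nodes with infeasible relaxations are closed by an LP step, so we discuss only the others.

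We use two kinds of branching. An integer linear form in $z$ with range of length $O(N)$ can be *fixed* to a single value, using $O(N)$ leaves. A list of inequalities in $z$ with rational coefficients can be *scanned*: branch on each in turn and stop at the first that fails. At each resulting leaf, either all of them hold or a known one fails strictly.

### 4.1 Finding a median

Component $k$ has two *markers* $k^-$ and $k^+$, with coordinates $c(k^\pm)=c_k\pm\ell_k$. We add two more markers $\pm\infty$. The following forms indicate that component $j$ comes before a marker:

$$z_{j,k^\pm}=z_{jk}\ \ (j\ne k),\qquad z_{k,k^-}=z_{j,-\infty}=0,\qquad z_{k,k^+}=z_{j,+\infty}=1 .$$

At a node, we write $g\preceq h$ if the order of the two markers is known. This means that $g=h$, or $g=-\infty$, or $h=+\infty$, or $(g,h)=(k^-,k^+)$, or they belong to distinct components $k,k'$ and the relaxation implies $z_{kk'}=1$. We then call $(g,h)$ a *window*. The relaxation implies

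$$z_{j,g}\le z_{j,h}\ \text{ for all } j,\qquad\text{and}\qquad c(g)\le c(h)\ \text{ if both markers are finite.}\tag{3}$$

The first part follows from the cuts above, and the second from the big-M constraints. Put $\chi_k=z_{k,h}-z_{k,g}$. If $\chi_k$ is fixed to 1, then $g\preceq k^-$ and $k^+\preceq h$, and we say that $k$ *lies in* the window.

Fix integer weights $m_j\ge0$ with total $W\le2N$. For $A\subseteq[N]$ let

$$r_A(g)=\sum_{j\in A}m_jz_{j,g},\qquad r=r_{[N]}.$$

The *weight* of a window is $r(h)-r(g)$. Whenever we refer to it, both terms have been fixed.

**Lemma 4.1.** *Given a window $(g,h)$ of weight $m>0$, there is a branching tree with $N^{O(\log^2N)}$ leaves with the following property. At each feasible leaf, some component $k$ lies in the window, and the windows $(g,k^-)$ and $(k^+,h)$ each have weight at most $3m/5$.*

*Proof.* Let $t_0=\lceil\log_2N\rceil$ and $\eta=1/(10t_0)$. We prove the following claim by induction on $t\le t_0$.

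*Suppose that $|A|\le2^t$, that $r_A(g)$ and $r_A(h)$ are fixed with difference $m>0$, and that $\theta\in[r_A(g),r_A(h)]$. Then a tree with $N^{O(1+t/\eta)}$ leaves produces, at each feasible leaf, a component $k\in A$ lying in the window such that the relaxation implies*

$$r_A(k^-)\le\theta+t\eta m,\qquad r_A(k^+)\ge\theta-t\eta m.\tag{4}$$

If $A=\{k\}$, fix $\chi_k$. Only the value 1 is feasible, and (4) holds with no error term.

Otherwise split $A$ into two parts of size at most $2^{t-1}$. We proceed in rounds, keeping a current window $(g,h)$ with

$$r_A(g)\le\theta\le r_A(h),\qquad 0<\bar m:=r_A(h)-r_A(g)\le m .$$

In each round, fix the values at $g$ and $h$ of the forms of the two parts. Choose a part $A'$ with $m':=r_{A'}(h)-r_{A'}(g)\ge\bar m/2$, and set $\lambda=\bar m/m'\in[1,2]$. For a marker $f$ define

$$\Delta(f)=\big(r_A(f)-r_A(g)\big)-\lambda\big(r_{A'}(f)-r_{A'}(g)\big).$$

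Scan the inequalities

$$\pm\Delta(f)\le\eta m+6N(1-\chi_k)\qquad(k\in A,\ f\in\{k^-,k^+\}).\tag{5}$$

Suppose they all hold. Apply the induction hypothesis to $A'$ in the current window, with target $r_{A'}(g)+(\theta-r_A(g))/\lambda$. The component $k$ it produces has $\chi_k=1$, so (5) gives

$$r_A(k^-)\le\theta+\lambda(t-1)\eta m'+\eta m\le\theta+t\eta m .$$

The other half of (4) follows in the same way.

Suppose instead that (5) fails at $k$ and $f$. Fix $\chi_k$ and $r_A(f)$. The relaxation implies $|\Delta(f)|\le3W\le6N$, so only $\chi_k=1$ is feasible, and $|\Delta(f)|>\eta m$. Write $v=r_A(f)-r_A(g)$ and $v'=r_{A'}(f)-r_{A'}(g)$. By (3),

$$0\le v'\le v,\qquad 0\le m'-v'\le\bar m-v.$$

Moreover $\Delta(f)=v-\lambda v'=\lambda(m'-v')-(\bar m-v)$. Since $1\le\lambda\le2$, it follows that $|\Delta(f)|\le\min\{v,\bar m-v\}$. So $r_A$ increases by more than $\eta m$ across each of $(g,f)$ and $(f,h)$. Continue with one of these windows whose range contains $\theta$.

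Each failure decreases $\bar m$ by more than $\eta m$, so there are at most $1/\eta+1$ rounds. Each round multiplies the number of leaves by $N^{O(1)}$. This proves the claim.

To obtain the lemma, take $A=[N]$, $t=t_0$ and $\theta=r(g)+m/2$, and finally fix $r(k^-)$. ∎

### 4.2 Spreading inequalities

**Lemma 4.2.** *Let $u>0$ satisfy $um_j\le2\ell_j$ for all $j$. If $(g,h)$ is a window of weight $m$ with finite markers, then $c(h)-c(g)\ge um$ has a certificate of size $N^{O(\log^3N)}$ at that node.*

*Proof.* If $m=0$, use (3). Otherwise apply Lemma 4.1. At each feasible leaf, derive recursively, as cuts, the inequalities for $(g,k^-)$ and $(k^+,h)$. Adding them to $c(k^+)-c(k^-)\ge um_k$ gives the result.

The weight is an integer, starts at most $2N$, and shrinks by the factor $3/5$ at each level. There are thus $O(\log N)$ levels, each of which multiplies the size by $N^{O(\log^2N)}$. ∎

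Write $\ell(A)=\sum_{k\in A}\ell_k$. For a path $P$ in the complete graph on $[N]$, let $d(P)$ be the sum of the $d$-variables along it.

**Proposition 4.3.** *Let $i\in[N]$ and $\emptyset\ne A\subseteq[N]\setminus\{i\}$. For each $k\in A$ let $P_k$ be a simple path from $i$ to $k$. Then*

$$\sum_{k\in A}\ell_k\,d(P_k)\ \ge\ \frac{\ell(A)^2}{100}\tag{6}$$

*has a certificate of size $N^{O(\log^3N)}$.*

*Proof.* Put $u=\ell(A)/N$. Let $m_k=\lfloor2\ell_k/u\rfloor$ for $k\in A$, and $m_k=0$ otherwise. Then $W\le2N$ and $uW\ge\ell(A)$.

Fix $r(i^+)$, which equals $r(i^-)$. By left–right symmetry we may assume that $(i^+,+\infty)$ has weight $m\ge W/2$. Apply Lemma 4.1 to this window, and call the resulting component $q$. Both $(i^+,q^+)$ and $(q^-,+\infty)$ have weight at least $2m/5$.

Use Lemma 4.2 to add the cut $c(q^+)-c(i^+)\ge2um/5$. Since $c(q^-)\ge c(i^+)$ and $c_q$ is the midpoint of $c(q^-)$ and $c(q^+)$, we get $c_q-c_i\ge um/5$.

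The relaxation implies $d(P_k)\ge|c_k-c_i|$. For each $k\in A$, at most one split, on $z_{kq}$, therefore gives the cut

$$d(P_k)\ge\frac{um}{5}\,(1-z_{k,q^-}).$$

Summing with coefficients $um_k\le2\ell_k$ yields

$$2\sum_{k\in A}\ell_kd(P_k)\ge\frac{u^2m}{5}\big(W-r(q^-)\big)\ge\frac{2u^2m^2}{25}\ge\frac{\ell(A)^2}{50}.\qquad∎$$

### 4.3 Proof of Theorem 3.1

Let $\Gamma$ be the minimum of $\sum p_{ij}d_{ij}$ over $d\ge0$ subject to all the inequalities (6). This finite LP has $\binom N2$ variables, so its value is certified by at most $\binom N2$ of those inequalities. Adding them as cuts proves the bound $\Gamma$ with a certificate of the stated size.

It remains to show that $\gamma^*=O(\log N)\,\Gamma$. Let $d$ be an optimal solution, and let $\rho\le d$ be its shortest-path distance. Given $S\subseteq[N]$ with $|S|\ge2$, let $i$ be a shortest component in $S$. Applying (6) to $A=S\setminus\{i\}$ and shortest paths gives

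$$\operatorname{diam}_\rho(S)\ge\ell(A)/100\ge\ell(S)/200.\tag{7}$$

In particular, $\rho$ is a metric.

Fakcharoenphol et al. (2004) show that every metric $\rho$ on $N$ points admits a random ultrametric $\rho'\ge\rho$ with $\mathbb E\rho'(i,j)\le O(\log N)\rho(i,j)$ for all $i,j$. The balls of an ultrametric are laminar. We can therefore place the components side by side in an order in which every ball is consecutive.

The ball $S$ of radius $\rho'(i,j)$ around $i$ contains $j$, and its $\rho$-diameter is at most $\rho'(i,j)$. By (7), the centers of $i$ and $j$ are at distance at most $2\ell(S)\le400\rho'(i,j)$. The expected cost of this layout is $O(\log N)\,\Gamma$. ∎

## 5. Long certificates for the FLP

We first bound the optimum of the unit instance. At most $(2\rho+1)^2$ disjoint unit squares have centers within distance $\rho$ of a given point. Taking $\rho=\sqrt N/4$ shows, for large $N$, that

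$$\sum_{j\ne i}(d^x_{ij}+d^y_{ij})\ge\frac{N^{3/2}}8\ \text{ is valid for every } i,\qquad\text{and hence}\qquad\gamma^*\ge\frac{N^{5/2}}{16}.\tag{8}$$

We will construct much cheaper overlapping layouts from two independent pieces of data, with each variable depending on only one piece. It is natural to let one piece choose the rows and the other the columns. A violation is then a collision, as in the bit pigeonhole principle (Hrubeš and Pudlák 2017).

The obstacle is that (1) requires exactly one label per pair, and a correct label generally depends on both pieces. We overcome this by assigning each pair to one piece in advance, and arranging that its label is correct under a condition that can be analyzed.

### 5.1 A family of overlapping layouts

Throughout, $N$ is sufficiently large. Set

$$w=\lfloor N^{1/241}\rfloor,\qquad n=\lceil20\sqrt{N/w}\,\rceil,$$

so that $n\ge20w^{120}$. Give each square a *type* $t_i\in\{0,\dots,w-1\}$, as evenly as possible. Each type then has at most $n^2/400+1$ squares.

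Give each square a set $E_i\subseteq[n]$ of at most five *tokens*, and write $E(U)=\bigcup_{i\in U}E_i$. We require:

- **(T1)** $|E(U)|\ge2|U|$ whenever $|U|\le12w$.
- **(T2)** Each token belongs to at most $n/10$ squares of any one type.

Drawing five independent uniform tokens for each square works with high probability. Property (T1) fails with probability at most

$$\sum_{s=1}^{12w}N^s\binom n{2s}\Big(\frac{2s}n\Big)^{5s}\le\sum_{s\ge1}\Big(e^2N\,(24w/n)^3\Big)^s=o(1),$$

because $N\le wn^2$. For (T2), the expected count is at most $n/70$, so Chernoff's inequality and a union bound apply. We fix such sets from now on.

**Row data.** Process the squares in order. Give square $i$ a uniformly random row $a_i\in[n]$ among the rows not used by earlier squares of the same type that share a token with $i$. By (T2), there are always at least $n/2$ choices. Let $\mathcal A$ be the set of outcomes and $\mu$ their distribution.

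**Column data.** Choose, independently and uniformly, a value $\phi(v)\in\{0,\dots,w-1\}$ for each token $v$ and a token $h_i\in E_i$ for each square $i$. Let $\mathcal B$ be the set of outcomes $b=(\phi,h)$. Define the *shift* $\kappa_i\in\{0,\dots,w-1\}$ by

$$t_i+\kappa_i\equiv\phi(h_i)\pmod w .$$

Number the $2n$ pairs $(\phi(v),v)$ and $(\phi(v)+w,v)$ in lexicographic order. The column of square $i$ is the number of the pair $(t_i+\kappa_i,h_i)$. Two facts follow.

- **(C1)** Squares with no common token are in different columns.
- **(C2)** If $\kappa_i=\kappa_j$ and $t_i<t_j$, then the column of $i$ is to the left of the column of $j$.

**The point $\zeta(a,b)$.** Place each square in the unit grid cell given by its row and column. Set $\ell^s_i=1/2$ and $d^s_{ij}=|c^s_i-c^s_j|$. Label the pairs as follows.

- If $E_i\cap E_j=\emptyset$, use the horizontal label given by the order of the columns.
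- If $E_i\cap E_j\neq\emptyset$ and the rows differ, use the vertical label given by the order of the rows.
- If $E_i\cap E_j\neq\emptyset$ and the rows agree, then the types differ. Declare the square of smaller type to be on the left.

The token sets and types are fixed, so each coordinate depends on $a$ alone or on $b$ alone. We can therefore write

$$\zeta(a,b)=\zeta'(a)+\zeta''(b).$$

The $z$-coordinates are integral, and the objective value is at most

$$3n\binom N2\le31N^{5/2}w^{-1/2}.\tag{9}$$

A *pattern* $\sigma$ is a family of disjoint sets of squares, called blocks, each of size at least two. Let $|\sigma|$ be the number of squares it covers. For $C\subseteq[N]$, let $a[C]$ be the pattern whose blocks are the intersections of $C$ with the rows of $a$, omitting those of size less than two.

We say that $b$ *accepts* $\sigma$ if the shift is constant on every block. If $b$ accepts $a[C]$, it accepts $a[C']$ for all $C'\subseteq C$.

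**Lemma 5.1.** *If $b$ accepts $a[C]$, then $\zeta(a,b)$ satisfies every valid inequality with support over $C$.*

*Proof.* For pairs in $C$, labels of the first kind are correct by (C1). Those of the second kind are correct by definition, and those of the third kind are correct by (C2). Move all squares outside $C$ side by side into row $n+1$, and give the affected pairs correct labels and distances. The result is feasible for (1) and agrees with $\zeta(a,b)$ on the variables of $C$. ∎

We record three estimates for patterns with $|\sigma|\le w$ or arbitrary size, as indicated.

First, for any pattern $\sigma$, each square after the first in its block joins the row of that first square with conditional probability at most $2/n$. Hence

$$\mu\{a: a[C]=\sigma\}\le(2/n)^{|\sigma|/2}\quad\text{for every } C.\tag{10}$$

Second, there are at most $N^{2w}$ patterns with $|\sigma|\le w$.

Third, each such pattern is accepted with probability at least $(5w)^{-w}\ge N^{-w}$. Indeed, by (T1) and Hall's theorem its squares have distinct representative tokens. It suffices that each square chooses its representative and receives shift zero.

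### 5.2 From certificates to tests

A *test* is a map $g$ from the disjoint union $\mathcal A\sqcup\mathcal B$ to a totally ordered set. A pair $(a,b)$ *passes* it if $g(a)\le g(b)$. An inequality $I:\ v^T\zeta\ge v_0$ defines the test

$$g_I(a)=v_0-v^T\zeta'(a),\qquad g_I(b)=v^T\zeta''(b),$$

which $(a,b)$ passes exactly when $\zeta(a,b)$ satisfies $I$.

A test *follows from* other tests if every pair passing all of them passes it. A *refutation* is a sequence of tests in which each is $g_I$ for some $I\in\mathcal P$ or follows from at most two earlier tests, and no pair passes the last. These are the triangle-dags of Garg et al. (2018), a form of Pudlák's monotone real circuits.

**Lemma 5.2.** *Suppose a certificate of size $S$ derives from $\mathcal P$ an inequality that no point $\zeta(a,b)$ satisfies. Then there is a refutation of length at most $(2D+4)S^{\log_2(q+1)}$, where $D$ is the number of variables and $q=\lceil\log_2(|\mathcal A|+1)\rceil$.*

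*Proof.* See Appendix A.

The next lemma is the property of the construction that rules out short refutations.

**Lemma 5.3.** *Let $X\subseteq\mathcal A$ have $\mu(X)>2^{-w}$, and assign to each $a\in X$ a set $U_a$ of at most $2w$ squares. Then there are a nonempty $X'\subseteq X$, a set $C$ of at most $w$ squares, and a pattern $\sigma$ such that $a[C]=\sigma$ for all $a\in X'$ and*

$$\Pr_b\big[\,b\text{ accepts }\sigma\text{ but accepts no }a[U_a]\text{ with }a\in X'\,\big]\le N^{-4w}.$$

*Proof.* See Appendix B.

We combine it with a counting argument in the tradition of Razborov (1985) and Haken and Cook (1999).

**Proposition 5.4.** *If every inequality in $\mathcal P$ is valid and has support over at most $w$ squares, then every refutation has length at least $2^w$.*

*Proof.* Suppose $g_1,\dots,g_F$ is a refutation with $F<2^w$. We define sets $\mathcal B=\mathcal B_0\supseteq\dots\supseteq\mathcal B_F$. At step $j$, for each pattern $\sigma$ with $|\sigma|\le w$, consider the sets

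$$\{b\in\mathcal B_{j-1}: b\text{ accepts }\sigma,\ g_j(b)<\theta\}.$$

These are nested as $\theta$ varies. Delete the largest one of probability at most $N^{-4w}$, if there is one. Over all steps and patterns, the deleted probability is at most $FN^{2w}N^{-4w}<N^{-w}$. Hence every pattern with $|\sigma|\le w$ is accepted by some $b\in\mathcal B_F$.

Call $a$ *good at* $j$ if there is a set $C$ with $|C|\le w$ such that $(a,b)$ passes $g_j$ for every $b\in\mathcal B_j$ accepting $a[C]$. No $a$ is good at $F$. Let $X_j$ be the set of $a$ for which $j$ is the first step at which $a$ is not good. These sets cover $\mathcal A$, so some $j$ has $\mu(X_j)>2^{-w}$.

By Lemma 5.1, this $g_j$ does not come from $\mathcal P$. It therefore follows from at most two earlier tests. For $a\in X_j$, let $U_a$ be the union of the sets showing that $a$ is good at those tests. Then $|U_a|\le2w$, and

$$b\in\mathcal B_{j-1}\text{ and } b\text{ accepts }a[U_a]\quad\Longrightarrow\quad g_j(a)\le g_j(b).\tag{11}$$

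Take $X'$, $C$ and $\sigma$ from Lemma 5.3, and let $a_0$ minimize $g_j$ over $X'$. Consider the set of $b\in\mathcal B_{j-1}$ that accept $\sigma$ and have $g_j(b)<g_j(a_0)$. By (11), such a $b$ accepts no $a[U_a]$ with $a\in X'$. So this set has probability at most $N^{-4w}$ and was deleted at step $j$. Thus $a_0$ is good at $j$, a contradiction. ∎

### 5.3 Proof of Theorem 3.2

Suppose $\Gamma>N^{-\delta}\gamma^*$. Since $w^{1/2}$ has order $N^{1/482}$, (8) and (9) show that every point $\zeta(a,b)$ has cost below $\Gamma$.

We have $D=O(N^2)$ and $|\mathcal A|\le n^N$, so $q+1\le N^2$. Lemma 5.2 then gives a refutation of length $2^{O(N^\delta\log N)}<2^w$. As $N^\delta\le w$, this contradicts Proposition 5.4. ∎

## 6. Comparison to other dual bounds

### 6.1 The combinatorial bound in one dimension

Take $\ell_i=1/2$ and $p_{ij}=1$. A subproblem on $k$ components has optimum $\binom k2(k+1)/3$. The point with all $d_{ij}=(k+1)/3$ therefore shows that

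$$\omega_k\le\frac{k+1}{N+1}\,\gamma^*.$$

On the same instance, Proposition 4.3 derives $\sum_{k\ne i}d_{ik}\ge(N-1)^2/200$ for every $i$, which proves a constant fraction of $\gamma^*$. So a quasi-polynomial certificate achieves what the combinatorial scheme achieves only with subproblems of linear size.

### 6.2 Dense inequalities in two dimensions

The unit instance is not intrinsically hard to bound. A square grid layout costs at most $N^{5/2}$, so the $N$ inequalities in (8) already prove $\gamma^*/16$. They are the planar counterparts of (6). Theorem 3.2 shows that, unlike (6), they have no short certificates, even starting from the sparse valid inequalities it allows.

### 6.3 Scope of the results

Theorem 3.1 asserts that certificates exist. Its cuts are justified by auxiliary branch-and-cut trees, and we make no claim that a present solver finds them.

Theorem 3.2 concerns the variables and valid inequalities of (1). It does not cover additional variables, semidefinite bounds at the nodes, or constraints that exclude some feasible labelings, such as symmetry-breaking and sequence-pair inequalities. We have not optimized $\delta$, and the theorem is asymptotic. We do not know the best exponent of the gap.

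## Appendix A. Proof of Lemma 5.2

The binary search below is due to Gläser and Pfetsch (2023). We give a version that allows continuous variables and nested cuts.

**From the certificate to a tree.** For $I:\ v^T\zeta\ge v_0$, let $\neg I$ be $v^T\zeta\le v_0-\varepsilon$. Choose $\varepsilon>0$ so small that each of the finitely many points $\zeta(a,b)$ satisfies $I$ or $\neg I$.

Let $I_0$ be the inequality derived by the certificate. Replace every cut step for $I'$ by a branching into $\neg I'$ and $I'$. By induction on the certificate, we obtain a binary tree with $S$ leaves and the following properties.

- The two inequalities at a branching have opposite left-hand sides, and every $\zeta(a,b)$ satisfies one of them.
- At each leaf, the inequalities on its path are inconsistent with $\mathcal P\cup\{\neg I_0\}$.

Call the members of $\mathcal P\cup\{\neg I_0\}$ *axioms*. Every pair passes $g_{\neg I_0}$, so the test of any axiom may be appended to a refutation.

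**Functions at the nodes.** Let $\mathcal I(v)$ be the list of inequalities on the path to node $v$. We define $F_v(u,\theta)\in\{0,1\}$ for $u\in\mathcal A\sqcup\mathcal B$ and $\theta\in\mathbb R^{\mathcal I(v)}$. It will be nondecreasing in $\theta$ and satisfy

$$
\begin{aligned}
F_v(a,\theta)&=1&&\text{if }\theta_I\ge g_I(a)\text{ for all }I\in\mathcal I(v),\\
F_v(b,\theta)&=0&&\text{if }\theta_I\le g_I(b)\text{ for all }I\in\mathcal I(v).
\end{aligned}\tag{12}
$$

At a leaf, Farkas' lemma gives multipliers $y_I\ge0$, at most $D+1$ of them nonzero, that combine the path inequalities and axioms into $0\ge1$. Thus $\sum y_Ig_I$ equals 1 on $\mathcal A$ and 0 on $\mathcal B$. Set $F_v(u,\theta)=1$ exactly when

$$\sum_{I\in\mathcal I(v)}y_I\theta_I+\sum_{I\text{ axiom}}y_Ig_I(u)\ge1 .$$

Then (12) holds.

At an internal node, let the children $v_1,v_2$ have inequalities $I_1,I_2$, where $v_1$ has no more leaves than $v_2$. Put $J=2^q-1$. List the values of $g_{I_1}$ on $\mathcal A$, with repetitions, as $\tau_1\le\dots\le\tau_J$. Since $g_{I_1}+g_{I_2}$ is constant on $\mathcal A$, the corresponding values of $g_{I_2}$ are $\tau'_1\ge\dots\ge\tau'_J$. Define

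$$F_v(u,\theta)=\max_j\ \min\{F_{v_1}(u,\theta,\tau_j),\,F_{v_2}(u,\theta,\tau'_j)\}.$$

For $u=a$, choosing $\tau_j=g_{I_1}(a)$ verifies (12). For $u=b$, each $j$ comes from some $a$, and $\zeta(a,b)$ satisfies $I_1$ or $I_2$. So $\tau_j\le g_{I_1}(b)$ or $\tau'_j\le g_{I_2}(b)$, and each minimum is zero.

**Building the refutation.** Tuples are ordered lexicographically. Let $s$ be a test already in the sequence, and let $\theta$ be a map from $\mathcal A\sqcup\mathcal B$ to $\mathbb R^{\mathcal I(v)}$. A *witness* for $\theta_I$ is a test in the sequence such that every pair passing it with $s(a)=s(b)$ has $\theta_I(a)\le\theta_I(b)$.

We claim that if every coordinate has a witness, then the test

$$u\mapsto\big(s(u),F_v(u,\theta(u))\big)$$

can be reached by appending at most $f(v)$ tests. Here $f(v)=2D+3$ at a leaf, and $f(v)=qf(v_1)+f(v_2)+1$ otherwise.

At a leaf, append the necessary axiom tests. Then append the tests $(s,\Sigma)$, where $\Sigma$ runs through the partial sums in the definition of $F_v$. Each follows from its predecessor (initially $s$) and one witness or axiom test. One further test applies the threshold.

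At an internal node, let $\nu(u)\in\{0,\dots,J\}$ be the number of $j$ with $F_{v_1}(u,\theta(u),\tau_j)=1$. By monotonicity, for $1\le j\le J$,

$$\nu(u)\ge j\iff F_{v_1}(u,\theta(u),\tau_{J+1-j})=1 .$$

We obtain the $q$ binary digits of $\nu$ in turn, starting with the most significant. Suppose the test $s'=(s,\text{digits so far})$ is available. The next digit is a value of $F_{v_1}$ at a threshold determined by those digits. That threshold has the witness $s'$, and the old witnesses remain valid relative to $s'$. The claim for $v_1$ therefore appends the next digit. After $q$ applications we have the test $(s,\nu)$.

Put $\theta'(u)=\tau'_{J+1-\max\{\nu(u),1\}}$. This is nondecreasing in $\nu(u)$, so $(s,\nu)$ is a witness for it. Apply the claim once to $v_2$, with $s$ and $(\theta,\theta')$. Since

$$F_v(u,\theta(u))=\min\{\nu(u),\,F_{v_2}(u,\theta(u),\theta'(u))\},$$

the required test follows from the test just obtained and $(s,\nu)$. This proves the claim.

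At the root, start with a constant test $s$. By (12), no pair passes the resulting test, so we have a refutation of length at most $f(\text{root})+1$.

Finally, let $\beta=\log_2(q+1)\ge1$. Convexity gives $qS_1^\beta+S_2^\beta\le(S_1+S_2)^\beta$ whenever $S_1\le S_2$. By induction, $f(v)+1\le(2D+4)S_v^\beta$, where $S_v$ is the number of leaves below $v$. ∎

## Appendix B. Proof of Lemma 5.3

We use Janson's inequality in the following form (Janson et al. 2000, Theorem 2.14). Choose the elements of a finite set independently at random. Let $Y_1,Y_2,\dots$ indicate that the members of a finite list of nonempty subsets are entirely chosen, where the list may have repetitions. Put $M=\sum\mathbb EY_j$. Let $\bar\Delta$ be the sum of $\mathbb EY_jY_k$ over ordered pairs of intersecting sets, including $j=k$. Then

$$\Pr\Big[\sum Y_j=0\Big]\le\exp\big(-M^2/(2\bar\Delta)\big).$$

Its use for sunflower arguments follows Rossman (2014).

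**Step 1: a common core.** Let $R=w^5$. For a set $U_0$ of squares, a set $V_0$ of tokens and a pattern $\sigma$, put

$$X'=\{a\in X:\ U_0\subseteq U_a,\ V_0\subseteq E(U_a),\ a[U_0]=\sigma\}.$$

Choose the triple that maximizes $R^{|U_0|+|V_0|}\mu(X')$. The empty triple has value $\mu(X)$, so $X'$ is nonempty. Hence $|U_0|\le2w$ and $|V_0|\le10w$. Maximality also gives $E(U_0)\subseteq V_0$.

By (10) and $n\ge8R^{24}$,

$$2^{-w}<\mu(X)\le R^{12w}\,(4R^{24})^{-|\sigma|/2}.$$

This forces $|\sigma|<w$. Let $C$ be the union of the blocks of $\sigma$. Then $a[C]=\sigma$ for all $a\in X'$.

Let $U$ be a set of squares outside $U_0$, and $V$ a set of tokens outside $V_0$. If $|U_0\cup U|\le2w$, then $a[U_0\cup U]$ takes at most $(2w+1)^{|U|}$ values on $X'$. This is because each added square either shares the row of an earlier one or does not. Maximality therefore gives

$$\mu\{a\in X':U\subseteq U_a,\ V\subseteq E(U_a)\}\le(3/w^4)^{|U|+|V|}\,\mu(X').\tag{13}$$

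If $|U_0\cup U|>2w$, the left side is zero, so (13) holds in all cases.

**Step 2: private tokens.** We use a standard closure argument for expanders (see Alekhnovich et al. 2004). Let $Q$ be a largest set of at most $12w$ squares with $|E(Q)\setminus V_0|\le|Q|$. By (T1), $2|Q|\le|V_0|+|Q|$, so $|Q|\le10w$.

If $P$ is nonempty, disjoint from $Q$ and of size at most $2w$, the choice of $Q$ gives

$$|E(P)\setminus V_0|\ge|E(Q\cup P)\setminus V_0|-|E(Q)\setminus V_0|>|P|.$$

Let $X''$ consist of those $a\in X'$ for which $U_a\setminus U_0$ avoids $Q$. By (13), $\mu(X'')\ge(1-30/w^3)\mu(X')\ge\mu(X')/2$. By Hall's theorem, for each $a\in X''$ we can choose distinct tokens

$$v_{a,i}\in E_i\setminus V_0\qquad(i\in U_a\setminus U_0).$$

**Step 3: sufficient conditions for acceptance.** Condition on $h_i$ for $i\in U_0$ and on $\phi(v)$ for $v\in V_0$. This determines the shifts on $U_0$. It suffices to bound the failure probability for each conditioning under which $\sigma$ is accepted.

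For $a\in X''$ and $i\in U_a\setminus U_0$, define a target shift $\kappa_{a,i}$. If the row of $i$ in $a$ meets $U_0$, take the common shift of the squares of $U_0$ in that row. Otherwise take zero. Let $S_a$ be the set of conditions

$$h_i=v_{a,i},\qquad \phi(v_{a,i})\equiv t_i+\kappa_{a,i}\pmod w\qquad(i\in U_a\setminus U_0).$$

If they all hold, then $b$ accepts $a[U_a]$. There are at most $4w$ of them. Each prescribes the value of a different unconditioned variable and holds with probability at least $1/w$. If some $S_a$ is empty, we are done.

Draw $a$ from $\mu$ conditioned on $X''$. By (13), every set $T$ of conditions satisfies

$$\Pr_a[T\subseteq S_a]\le2\,(3/w^4)^{|T|}.\tag{14}$$

**Step 4: some set of conditions holds.** Consider the model in which every condition is declared true independently with probability $1/w$. Passing to this model cannot increase the probability that some $S_a$ holds; a similar comparison appears in Lovett et al. (2022).

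To see this, replace the variables one at a time, with all the others fixed. If some $S_a$ holds without the current variable, nothing changes. Otherwise, let $s$ be the number of values of the variable that would complete some $S_a$. The probability of success is at least $s/w$ before the replacement, and at most $s/w$ after it.

In the independent model, list $S_a$ with multiplicity $K\,\mu(a\mid X'')\,w^{|S_a|}$, where $K$ clears all denominators. Then $M=K$. For independent draws $a,a'$, (14) gives

$$
\frac{\bar\Delta}{K^2}
=\mathbb E\big[w^{|S_a\cap S_{a'}|}\,\mathbf 1_{S_a\cap S_{a'}\ne\emptyset}\big]
\le2\sum_{j\ge1}\binom{4w}{j}\Big(\frac3{w^3}\Big)^j
\le\frac{48}{w^2}.
$$

By Janson's inequality, the probability that no $S_a$ holds is at most $e^{-w^2/96}\le N^{-4w}$. ∎
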